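\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\textup{E}}
\newcommand{\pr}{\textup{P}}
\newcommand{\tr}{\textup{tr}}
\newcommand{\sgn}{\textup{sgn}}
\newcommand{\im}{\textup{Im}\,}
\newcommand{\gcv}{\textup{GCV}}
\newcommand{\cv}{\textup{CV}}
\newcommand{\Err}{\textup{Err}}
\newcommand{\Dif}{\textup{Dif}}
\newcommand{\Reg}{\textup{Reg}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\av}{\frac1n\sum_{i=1}^n}
\newcommand{\OG}{O_\Gamma}
\newcommand{\oG}{o_\Gamma}
\allowdisplaybreaks

\title{Minimax Rates for Tuning Ridge Regression in High-Dimensional Misspecified Linear Models:\\ A Threshold at Tail Index Six for Generalized Cross-Validation}
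\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how well any data-driven rule can tune ridge regression when the specification error is known only to have second moment at most $\tau_n\le 1$. The number of covariates is proportional to the sample size $n$, with limiting ratio different from one, and the tuning parameter ranges over a fixed interval that may contain negative values. Suppose that the errors are Gaussian and that the covariates have independent and identically distributed coordinates with tail index $q>4$. We show that the minimax regret against the best candidate has order $n^{-1}+\tau_n n^{2/q-1}$ in probability, and that leave-one-out cross-validation attains it. The worst-case regret of generalized cross-validation contains the additional term $\tau_n^2n^{8/q-2}$. It is therefore rate optimal at every level of misspecification if and only if $q\ge6$. At $q=4$, its worst-case regret vanishes if and only if $\tau_n\to0$, whereas that of leave-one-out cross-validation always vanishes. For well-conditioned covariances and $q>4$, we also obtain the minimax rates for estimating the prediction risk and its differences.
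\end{abstract}
\noindent\textbf{Keywords}: Ridge regression, cross-validation, model misspecification, minimax lower bound, heavy tails.

\section{Introduction}

Ridge regression \citep{hk} is a standard prediction method when the number of covariates $p$ is comparable to the sample size $n$. Its accuracy depends on a tuning parameter whose best value is unknown and can be negative \citep{kls}. Two common ways to choose it are leave-one-out cross-validation (LOOCV) and generalized cross-validation (GCV; \citealp{cw,ghw}). GCV replaces the individual leverages in LOOCV by their average.

When $p/n$ converges, both criteria estimate the out-of-sample prediction risk uniformly over the tuning parameter. \citet{hmrt} and \citet{pwrt} studied linear models, and \citet{prt} allowed nonlinear responses with more than four moments. \citet{sh} considered regression functions with only a bounded second moment. That study obtained uniform consistency, and hence asymptotically optimal tuning, when the covariates have more than four moments and the second moment of the specification error vanishes.

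Quantitative guarantees are available under stronger conditions on the response. \citet{hx} and \citet{sd} analyzed GCV in linear models, the latter under bounded fourth moments and for positive tuning parameters. \citet{pi} derived the variance of cross-validation in linear models. \citet{ms} gave nonasymptotic bounds for GCV under concentration conditions on the features and moment growth conditions on the target. However, these results do not say what any procedure can achieve when only the second moment of the specification error is controlled. Nor do they say whether GCV achieves it.

We answer both questions in the model of \citet{sh}. Let $\tau_n\le1$ bound the second moment of the specification error. We do not require $\tau_n\to0$. For Gaussian errors, our results are as follows.

First, we prove lower bounds for all procedures and show that LOOCV attains them. They hold for every distribution of the covariate components with more than four moments. The minimax rate for estimating the risk is $n^{-1/2}+\tau_n$. The minimax rate for estimating differences of risks is $\rho_n=\{(1+\tau_n\psi_n)/n\}^{1/2}$, where $\psi_n$ measures the largest of $n$ squared one-dimensional projections of the covariates. Under the identity covariance, the minimax regret of tuning is $\rho_n^2$.

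Second, we construct regression functions for which GCV misses these rates for risk differences and regret. For isotropic covariates with tail index $q>4$, GCV has minimax regret if and only if $\tau_n=O(n^{1-6/q})$. Thus GCV can be polynomially worse than LOOCV when $4<q<6$, even if all assumptions of \citet{sh} hold. At $q=4$, the condition $\tau_n\to0$ becomes necessary and sufficient for the worst-case regret of GCV to vanish.

We note that GCV and LOOCV are known to differ for elliptical covariates \citep{nlc} and for gradient descent \citep{pwt}, where GCV is inconsistent. In our examples with $q>4$ and $\tau_n\to0$, GCV is uniformly consistent at the minimax rate and still tunes at a suboptimal rate. The influence of single observations on ridge tuning was examined by \citet{hld}. Hiding a perturbation on an event of probability of order $1/n$ is a classical device in mean estimation \citep{bs,dllo}, and \citet{hw} showed that dependence between heavy-tailed errors and covariates can slow down least squares. Our examples adapt the tail spike that \citet{sh} used to illustrate the second moment assumption.

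Section 2 describes the model and the measures of accuracy. Section 3 states the results, Section 4 evaluates them for specific distributions, and Section 5 concludes. All proofs are in the appendix.

\section{Model, Cross-Validation, and Prediction Risk}

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the $i$th coordinate vector, and $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. We observe independent and identically distributed (i.i.d.) pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with
\[
y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
where $p/n\to\gamma\in(0,\infty)\setminus\{1\}$ and $f$ may depend on $n$. Let $\Sigma=\E(x_ix_i^T)$ and $\beta_0=\Sigma^{-1}\E[x_if(x_i)]$. The specification error is $\delta_i=f(x_i)-x_i^T\beta_0$. With $u_i=\delta_i+\epsilon_i$, we have $y_i=x_i^T\beta_0+u_i$ and $\E(u_ix_i)=0$.

Let $X$ be the $n\times p$ design matrix and $Y$ the response vector. Put
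\[
K=\frac1nXX^T,\quad G=(K+\lambda I_n)^{-1},\quad \bar G=\frac1n\tr(G),\quad \bh_\lambda=\frac1nX^TGY.
\]
Then $\bh_\lambda$ is the ridge estimator, and its smoother matrix is $I_n-\lambda G$. Let $\bh^{(i)}_\lambda$ be the estimator obtained after replacing $(x_i,y_i)$ by zero. With $r_i=y_i-x_i^T\bh_\lambda^{(i)}$ and $w_i=G_{ii}/\bar G$, the two criteria are
\[
\cv(\lambda)=\av r_i^2,\qquad \gcv(\lambda)=\frac{Y^TG^2Y}{n\bar G^2}=\av w_i^2r_i^2 .
\]
Values at $\lambda=0$ are defined as limits. For an independent test pair $(x_0,y_0)$, the prediction risk is
\[
R(\lambda)=\E[(y_0-x_0^T\bh_\lambda)^2\mid X,Y]=\E(u_1^2)+(\bh_\lambda-\beta_0)^T\Sigma(\bh_\lambda-\beta_0).
\]

Let $\Lambda=[\lambda_-,\lambda_+]$ be the candidate set. We denote any minimizers of $\cv$, $\gcv$, and $R$ over $\Lambda$ by $\hat\lambda_{\cv}$, $\hat\lambda_{\gcv}$, and $\lambda^*$. We assess a risk estimator $\hat R$ and a selector $\tilde\lambda\in\Lambda$ by
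\begin{align*}
\Err(\hat R)&=\sup_{\lambda\in\Lambda}|\hat R(\lambda)-R(\lambda)|,\\
\Dif(\hat R)&=\sup_{\lambda,\lambda'\in\Lambda}|\{\hat R(\lambda)-\hat R(\lambda')\}-\{R(\lambda)-R(\lambda')\}|,\\
\Reg(\tilde\lambda)&=R(\tilde\lambda)-R(\lambda^*).
\end{align*}
We call $\Reg$ the regret. If $\tilde\lambda$ minimizes $\hat R$, then
\begin{equation}
\Reg(\tilde\lambda)\le(\hat R-R)(\lambda^*)-(\hat R-R)(\tilde\lambda)\le\Dif(\hat R)\le2\,\Err(\hat R).\label{basic}
\end{equation}
For a smooth function $F$, let $\|F\|_{(m)}=\max_{0\le j\le m}\sup_{\Lambda}|F^{(j)}|$.

\section{Theoretical Results}

We use the following assumptions.

\begin{as}
The error $\epsilon_i$ is independent of $x_i$. Its distribution is fixed, with mean zero, variance $\sigma^2>0$, and a finite fourth moment.
\end{as}

\begin{as}
We have $x_i=\Sigma^{1/2}z_i$. The entries of $z_i$ are independent copies of a fixed random variable $\xi$ with mean zero and variance one. For some $q\ge4$ and $C_\xi<\infty$, $\pr(|\xi|>t)\le C_\xi t^{-q}$ for all $t>0$.
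\end{as}

\begin{as}
The eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$. The endpoints of $\Lambda$ are fixed and satisfy $-C_{\min}(1-\sqrt\gamma)^2<\lambda_-\le0<\lambda_+<\infty$.
\end{as}

\begin{as}
For a sequence $\tau_n\in[0,1]$ and a constant $C_f>\gamma\sigma^2/\lambda_+$,
\[
f\in\mathcal F_n=\{f:\ \E[f(x_i)^2]\le C_f,\ \E(\delta_i^2)\le\tau_n\}.
\]
\end{as}

The setting of \citet{sh}, with independent entries as in \citet{pwrt}, corresponds to $q>4$ and $\tau_n\to0$. The restriction on $C_f$ is used only in the lower bounds, where it allows $\lambda^*$ to be interior to $\Lambda$. We say that $\xi$ has \emph{tail index} $q$ if $\pr(|\xi|>t)\asymp t^{-q}$ as $t\to\infty$.

All $O_P$ and $o_P$ statements hold along every sequence $f_n\in\mathcal F_n$, which is equivalent to uniformity over $\mathcal F_n$. A loss has \emph{worst-case order} $a_n$ if it is $O_P(a_n)$ and $\liminf_n\sup_{f\in\mathcal F_n}\pr(\text{loss}\ge ca_n)>0$ for some $c>0$. Define
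\[
\psi_n=\sup_{\|a\|=1}\E\Big[\max_{i\le n}(a^Tz_i)^2\Big],\qquad
\rho_n=\Big(\frac{1+\tau_n\psi_n}{n}\Big)^{1/2},\qquad \chi_n=n^{4/q-1}.
\]
Let $k_n=1$ if $q>4$ and $k_n=\log n$ if $q=4$. The first lemma gives the size of $\psi_n$.

\begin{lem}\label{l1}
Suppose that Assumption 2 holds. Then $c\log n\le\psi_n\le Cn^{2/q}$ for positive constants $c$ and $C$. Moreover, $\psi_n\asymp\log n$ if $\xi$ is sub-Gaussian, and $\psi_n\asymp n^{2/q}$ if $\xi$ has tail index $q$.
\end{lem}

Next, we isolate two components of the error of GCV:
\[
D_n=\av u_i^2-\E(u_1^2),\qquad J(\lambda)=\av(w_i^2-1)\delta_i^2 .
\]
The component $D_n$ is shared with LOOCV. It is free of $\lambda$ and does not affect tuning. The component $J$ arises from averaging the leverages.

\begin{lem}\label{l2}
Suppose that Assumptions 1--4 hold. Then
\begin{gather*}
\|\cv-R-D_n\|_{(1)}=O_P(k_n\rho_n),\qquad \|\gcv-\cv-J\|_{(1)}=O_P(k_n\rho_n),\\
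\|J\|_{(1)}=O_P(\rho_n+\tau_n\chi_n).
\end{gather*}
\end{lem}

To study the regret, we need the curvature of $R$. Let $\theta=\theta(\lambda)$ be the root of
\[
\gamma\theta^2-(\lambda+1+\gamma)\theta+1=0
\]
with $|\theta|<\gamma^{-1/2}$. It is analytic outside $[-(1+\sqrt\gamma)^2,-(1-\sqrt\gamma)^2]$. To the right of this interval, $\theta>0$ and $\theta'=-\theta^2/(1-\gamma\theta^2)<0$. Define
\begin{equation}
L_{b,s}(\lambda)=\frac{b(1-\theta)^2+\gamma s\theta^2}{1-\gamma\theta^2},\qquad \phi(\lambda)=\frac{2\theta^3}{(1-\gamma\theta^2)^3}.\label{L}
\end{equation}
Differentiation gives $L_{b,s}'(\lambda)=\phi(\lambda)(b\lambda-\gamma s)$. The function $L_{b,s}$ is the familiar isotropic excess risk \citep{dw,hmrt}. The following lemma shows that it remains valid here if the realized size of $u_1,\dots,u_n$ is used as the noise level.

\begin{lem}\label{l3}
Suppose that Assumptions 1--4 hold, $\Sigma=I_p$, and $\tau_n\chi_n\to0$. Let $b=\|\beta_0\|^2$ and $s=n^{-1}\sum_iu_i^2$. Then
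\[
\|R-\E(u_1^2)-L_{b,s}\|_{(2)}=o_P(1).
\]
Moreover, there is $c>0$ such that, with probability tending to one, $\Reg(\lambda)\ge c(\lambda-\lambda^*)^2$ for all $\lambda\in\Lambda$.
\end{lem}

Our first theorem limits all procedures, including those that know $\Sigma$, $\sigma^2$, $\tau_n$, and the distribution of $\xi$.

\begin{thm}\label{t1}
Suppose that Assumptions 1--4 hold with $q>4$ and Gaussian errors. There is $c>0$ such that the following statements hold for all large $n$.
\begin{enumerate}
\item[(a)] Every risk estimator satisfies $\sup_{f\in\mathcal F_n}\pr\{\Err(\hat R)\ge c(n^{-1/2}+\tau_n)\}\ge1/3$.
\item[(b)] Every risk estimator satisfies $\sup_{f\in\mathcal F_n}\pr\{\Dif(\hat R)\ge c\rho_n\}\ge1/3$.
\item[(c)] If $\Sigma=I_p$, every selector satisfies $\sup_{f\in\mathcal F_n}\pr\{\Reg(\tilde\lambda)\ge c\rho_n^2\}\ge1/3$.
\end{enumerate}
\end{thm}

By part (a), no modification of GCV is consistent over $\mathcal F_n$ unless $\tau_n\to0$. Parts (b) and (c) rest on a spike in $f$ that the sample misses with high probability. This spike moves $\beta_0$ by a distance of order $(\tau_n\psi_n/n)^{1/2}$ and thereby tilts the risk curve. The next theorem shows that all three bounds are sharp.

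\begin{thm}\label{t2}
Suppose that Assumptions 1--4 hold.
\begin{enumerate}
\item[(a)] If $q>4$, then $\Err(\cv)$ and $\Err(\gcv)$ are $O_P(n^{-1/2}+\tau_n)$.
\item[(b)] We have $\Dif(\cv)=O_P(k_n\rho_n)$ and $\Dif(\gcv)=O_P(k_n\rho_n+\tau_n\chi_n)$.
\item[(c)] If $\Sigma=I_p$ and $q>4$, then
\[
\Reg(\hat\lambda_{\cv})=O_P(\rho_n^2),\qquad \Reg(\hat\lambda_{\gcv})=O_P(\rho_n^2+\tau_n^2\chi_n^2).
\]
\end{enumerate}
\end{thm}

The term $\tau_n\chi_n$ cannot be removed. To see this, let $B=\{t:n^{2/q}<|t|\le C_1n^{2/q}\}$ and consider
\begin{equation}
f(x_i)=x_i^T\beta+\sqrt{c_0n\tau_n}\;\sgn(x_{i1}-x_{i2})\,\sgn(x_{i3}-x_{i4})\,1(x_{ij}\in B\text{ for some }j\ge5).\label{ex}
\end{equation}
The indicator places the specification error on observations with unusually high leverage. The signs make it uncorrelated with every covariate.

\begin{thm}\label{t3}
Suppose that Assumptions 1--4 hold, $\Sigma=I_p$, $\xi$ has tail index $q\in[4,6)$, and $\tau_nn^{6/q-1}/k_n^2\to\infty$. Fix $b\in(\gamma\sigma^2/\lambda_+,C_f)$ and let $\|\beta\|^2=b$. There are positive constants $C_1$, $c_0$, and $c$ such that the function \eqref{ex} belongs to $\mathcal F_n$ for large $n$ and satisfies
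\[
\liminf_{n\to\infty}\pr\big\{\Dif(\gcv)\ge c\tau_n\chi_n\ \text{ and }\ \Reg(\hat\lambda_{\gcv})\ge c\tau_n^2\chi_n^2\big\}>0.
\]
\end{thm}

The three theorems determine the worst-case regret of GCV.

\begin{cor}\label{c1}
Suppose that Assumptions 1--4 hold, $\Sigma=I_p$, the errors are Gaussian, and $\xi$ has tail index $q$.
\begin{enumerate}
\item[(a)] If $q>4$, the minimax regret has order $n^{-1}+\tau_nn^{2/q-1}$ and is attained by LOOCV. The regret of GCV has worst-case order
\[
n^{-1}+\tau_nn^{2/q-1}+\tau_n^2n^{8/q-2}.
\]
Hence GCV attains the minimax order if and only if $\tau_n=O(n^{1-6/q})$, which always holds when $q\ge6$.
\item[(b)] If $q=4$, then $\Reg(\hat\lambda_{\cv})=o_P(1)$ for every sequence $\tau_n$. In contrast, $\Reg(\hat\lambda_{\gcv})=o_P(1)$ uniformly over $\mathcal F_n$ if and only if $\tau_n\to0$.
\end{enumerate}
\end{cor}

\begin{rem}
By \eqref{basic} and Theorem \ref{t2}(b), either $q>4$ or $\tau_n\to0$ alone makes GCV tuning asymptotically optimal under Assumptions 1--4. \citet{sh} imposes both conditions. Corollary \ref{c1}(b) shows that they cannot be dropped together.
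\end{rem}

\begin{rem}
Our results hold in probability, whereas \citet{pwrt} and \citet{sh} state almost sure convergence. \citet{sd} report that the almost sure assertion of \citet{pwrt} fails under its stated assumptions. Our proofs use neither almost sure result.
\end{rem}

\section{Examples}

Let $\Sigma=I_p$ and let the errors be Gaussian. Table \ref{tab} lists the worst-case orders implied by Section 3 for $\tau_n=1$. The Student distribution $t_q$, scaled to unit variance, has tail index $q$.

\begin{table}[ht]
\centering
\caption{Worst-case regret when $\tau_n=1$. In the first four columns, the LOOCV entry is the minimax order.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Distribution of $\xi$ & sub-Gaussian & $t_8$ & $t_6$ & $t_5$ & $t_4$\\ \midrule
LOOCV & $n^{-1}\log n$ & $n^{-3/4}$ & $n^{-2/3}$ & $n^{-3/5}$ & $o_P(1)$\\
GCV & $n^{-1}\log n$ & $n^{-3/4}$ & $n^{-2/3}$ & $n^{-2/5}$ & $1$\\ \bottomrule
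\end{tabular}
\end{table}

For sub-Gaussian $\xi$, we may take $q=8$ in Assumption 2, so that $\tau_n\chi_n\le\rho_n$. Both criteria then attain the minimax order $(1+\tau_n\log n)/n$. Even for Gaussian covariates, regret of order $1/n$ is therefore attainable over $\mathcal F_n$ if and only if $\tau_n=O(1/\log n)$.

For $t_5$ covariates and $\tau_n=1/\log n$, the assumptions of \citet{sh} hold. The worst-case regret is of order $n^{-3/5}/\log n$ for LOOCV and $n^{-2/5}/(\log n)^2$ for GCV.

\section{Conclusion}

For covariates built from i.i.d.\ components with more than four moments, we obtained minimax rates for risk estimation under a second moment bound on the specification error. Under the identity covariance, we also obtained the minimax regret of tuning. The lower bounds use Gaussian errors. LOOCV attains these rates without knowledge of the tails or the degree of misspecification. GCV loses a polynomial factor in regret when the tail index is below six and the misspecification decays slowly. For general covariances, our upper bounds on the regret are those for risk differences, and we have not determined whether they are sharp.

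\appendix
\section*{Appendix}

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$ or $f$. We omit the subscript $n$ from $\tau,\psi,\rho,\chi$, and we write $(z,x,y,u,\delta,\epsilon)$ for a generic observation. Besides standard moment inequalities and the Berry--Esseen theorem, we use four known results.

\begin{enumerate}
\item[(K1)] If $\Sigma=I_p$ and $\lambda\notin\mathbb R$, then $\bar G\to g$ in probability, where $g/(1+g)=\theta$ and $\lambda g=1-\gamma\theta$. This is the Marchenko--Pastur theorem \citep[Chapter 3]{bsil}.
\item[(K2)] Consider an $N\times m$ matrix of independent copies of $\xi$, divided by $\sqrt N$, with $m/N\to t\in(0,1)$. Its smallest singular value converges to $1-\sqrt t$ in probability \citep{ti}. If $\E\xi^4<\infty$, its largest singular value converges to $1+\sqrt t$ \citep{ybk}.
\item[(K3)] If $A_0$ has zero diagonal, $z'$ is an independent copy of $z$, and $F$ is convex, then $\E F(z^TA_0z)\le\E F(4z^TA_0z')$ \citep[Theorem 6.1.1]{ve}.
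\item[(K4)] For independent centered variables $T_j$, $q\ge2$, and $t>0$, the Fuk--Nagaev inequality \citep{na} states that
\[
\pr\Big(\Big|\sum_jT_j\Big|>t\Big)\le C_qt^{-q}\sum_j\E|T_j|^q+2\exp\Big(-\frac{c_qt^2}{\sum_j\E T_j^2}\Big).
\]
\end{enumerate}

For a random variable $V\ge0$ with independent copies $V_i$, define
\[
\mathcal I(V)=\int_0^\infty\min\{1,n\pr(V>t)\}\,dt.
\]
We call $W$ a \emph{weight} if $0\le W\le n$ and $\E W\le1$. Integration of tail probabilities gives, for every weight $W$ and $t\ge0$,
\begin{equation}
\E\max_{i\le n}V_i\le\mathcal I(V)\le2\,\E\max_{i\le n}V_i,\qquad \E(WV)\le\mathcal I(V)\le t+n\E(V-t)_+.\label{I}
\end{equation}
If $V=(a^Tz)^2$ with $\|a\|=1$, then $\mathcal I(V)\le2\psi$. This forces $n\pr(V>t)<1$ for $t>2\psi$. Hence
\begin{equation}
\E[W(a^Tz)^2]\le2\psi,\qquad n\E\{(a^Tz)^2-2\psi\}_+\le2\psi.\label{W}
\end{equation}

\begin{proof}[Proof of Lemma \ref{l1}]
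For $t\ge1$, write $z=z^-+z^+$, where the entries of $z^-$ and $z^+$ are the centered versions of $z_j1(|z_j|\le t)$ and $z_j1(|z_j|>t)$. For $\|a\|=1$, the Marcinkiewicz--Zygmund inequality gives $\E|a^Tz^-|^{2q}\le C\E|z_1^-|^{2q}\le Ct^q$. Also $\E(a^Tz^+)^2\le Ct^{2-q}$. Markov's inequality yields $\pr(|a^Tz|>t)\le Ct^{-q}$, so \eqref{I} gives $\psi\le Cn^{2/q}$. For sub-Gaussian $\xi$, the tail bound $2e^{-ct^2}$ similarly gives $\psi\le C\log n$.

For $a=p^{-1/2}(1,\dots,1)^T$, the Berry--Esseen theorem gives $\pr\{(a^Tz)^2>(\log n)/2\}\ge1/n$. Thus $\psi\ge c\log n$. If $\xi$ has tail index $q$, then $\pr(\xi^2>cn^{2/q})\ge1/n$, and $a=e_1$ gives the remaining bound.
\end{proof}

The other proofs require two preparations.

\medskip\noindent\textbf{Trimming.}
There is $M_0$ such that, for all $M\ge M_0$,
\begin{equation}
\pr(\|z\|^2>Mn)\le C/(M^2n).\label{norm}
\end{equation}
Indeed, $\pr(\max_jz_j^2>Mn)$ satisfies this bound. The variables $z_j^21(z_j^2\le Mn)$ have mean at most one, second moment at most $C\log(Mn)$, and fourth moment at most $C(Mn)^2$. Their centered sum thus has fourth moment at most $CM^2n^3$, and Markov's inequality proves \eqref{norm}.

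For $M\ge M_0$, define
\begin{gather*}
\omega_i=1\Big(\|z_i\|^2\le Mn,\ \max_jz_{ij}^2\le Mn^{4/q},\ \delta_i^2\le Mn\tau\Big),\\
\Omega=\Big\{\omega_1=\dots=\omega_n=1,\ \sum_i\delta_i^2\le Mn\tau\Big\}.
\end{gather*}
Then $\pr(\omega=0)\le C/(Mn)$ and $\pr(\Omega^c)\le C/M$, with $C$ free of $M$. After increasing $M_0$, the variable $n(1-\omega)$ is a weight. So is $\omega\delta^2/(M\tau)$, which we set to zero if $\tau=0$. From now on, constants in bounds involving $\omega$ or $\Omega$ may depend on $M$.

The variables $\check z_j=z_j1(z_j^2\le Mn^{4/q})$ equal $z_j$ when $\omega=1$. They satisfy
\begin{equation}
|\E\check z_j|+|1-\E\check z_j^2|\le C/n,\qquad \E\check z_j^4\le Ck_n,\qquad \E|\check z_j|^{2q}\le Cn^2.\label{chk}
\end{equation}
By \eqref{W} and \eqref{chk}, every fixed $a\in\mathbb C^p$ satisfies
\begin{equation}
\E[\omega|a^Tx|^4]\le Ck_n\|a\|^4,\qquad \E[\omega(\delta^2+\epsilon^2)|a^Tx|^2]\le Cn\rho^2\|a\|^2.\label{mom}
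\end{equation}
Put $m=\E(\omega ux)=-\E[(1-\omega)\delta x]$ and $\tilde\Sigma=\E(\omega xx^T)$. We apply \eqref{W} to the weight $n(1-\omega)$ and use the Cauchy--Schwarz inequality and Lemma \ref{l1}. This gives
\begin{equation}
\|m\|\le C\rho,\qquad\|\tilde\Sigma-\Sigma\|\le C\psi/n\le C\rho.\label{cen}
\end{equation}

\medskip\noindent\textbf{Complex tuning parameters.}
We extend the formulas of Section 2 to complex $\lambda$, using transposes without conjugation. Let $X_{(i)}$ be $X$ without row $i$, and let $Q_i=(X_{(i)}^TX_{(i)}/n+\lambda I_p)^{-1}$. Block inversion gives
\begin{equation}
(GY)_i=G_{ii}r_i,\qquad \bh-\bh^{(i)}=\frac{r_i}nX^TGe_i,\qquad \frac1{G_{ii}}=\lambda\Big(1+\frac{x_i^TQ_ix_i}n\Big).\label{id}
\end{equation}

Fix $\mu_-\in(-C_{\min}(1-\sqrt\gamma)^2,\lambda_-)$ and $\mu_+>\lambda_+$. Let $\mathbb D$ be the closed disk with diameter $[\mu_-,\mu_+]$, and let $\Gamma$ be its boundary. If $\gamma>1$, let $\mathcal S$ be the event that all eigenvalues of $K$ exceed $|\mu_-|$. If $\gamma<1$, let $\mathcal S$ be the event that all eigenvalues of every $X_{(i)}^TX_{(i)}/n$ exceed $|\mu_-|$.

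By (K2), $\pr(\mathcal S)\to1$. For $\gamma<1$, this follows by splitting the rows into a fixed large number $l$ of nearly equal blocks and deleting one block at a time. Each of the $l$ resulting matrices has smallest eigenvalue at least $C_{\min}(\sqrt{1-1/l}-\sqrt\gamma)^2-o_P(1)$.

On $\mathcal S$, the functions $\bh$, $\bh^{(i)}$, and $\lambda G$ are analytic near $\mathbb D$. So is $w_i$. Indeed, $\im\bar G\neq0$ for nonreal $\lambda$. For real $\lambda\in\mathbb D$, the matrix $G$ is positive definite if $\gamma>1$, and every $\lambda G_{jj}$ is positive by \eqref{id} if $\gamma<1$.

We write $A\lesssim A'$ if $A\le C|\im\lambda|^{-k}A'$ for all $\lambda\in\Gamma\setminus\mathbb R$ and some fixed integer $k$. The spectral theorem gives
\begin{equation}
\|G\|+\|Q_i\|+n^{-1/2}\|X^TG\|\lesssim1.\label{up}
\end{equation}
Applying Jensen's inequality to $t\mapsto(t+|\lambda|)^{-2}$ in the imaginary parts, we also obtain
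\begin{equation}
|G_{ii}|\ge\frac{|\im\lambda|}{(K_{ii}+|\lambda|)^2},\qquad|\bar G|\ge\frac{|\im\lambda|}{(\tr(K)/n+|\lambda|)^2}.\label{low}
\end{equation}

Negative powers of $|\im\lambda|$ can be removed by a contour argument, in the spirit of the Helffer--Sj\"ostrand formula. The polynomial $\Pi(\zeta)=\{(\zeta-\mu_-)(\zeta-\mu_+)\}^k$ has no zero in $\Lambda$. On $\Gamma$, its modulus is $(\mu_+-\mu_-)^k|\im\zeta|^k$. Cauchy's formula for $F\Pi$ therefore shows that every $F$ analytic near $\mathbb D$ satisfies
\begin{equation}
\|F\|_{(3)}\le C_k\int_\Gamma|F(\zeta)|\,|\im\zeta|^k\,|d\zeta|.\label{cau}
\end{equation}
Write $F=\OG(a_n)$ if $\E[|F(\lambda)|1_\Omega]\lesssim a_n$ for each $M\ge M_0$. Write $F=\oG(a_n)$ if, in addition, $\E[|F(\lambda)|1_\Omega]/a_n\to0$ for each $M$ and each $\lambda\in\Gamma\setminus\mathbb R$. Suppose that $F$ is analytic near $\mathbb D$ on $\mathcal S$. Then \eqref{cau}, Fubini's theorem, dominated convergence, and $\pr(\Omega^c)\le C/M$ give
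\begin{equation}
F=\OG(a_n)\Rightarrow\|F\|_{(3)}=O_P(a_n),\qquad F=\oG(a_n)\Rightarrow\|F\|_{(3)}=o_P(a_n).\label{tra}
\end{equation}

\begin{proof}[Proof of Lemma \ref{l2}]
\emph{Step 1: leave-one-out averages.} In this step, all estimators are computed from the trimmed sample $(\omega_ix_i,\omega_iy_i)$. It is i.i.d.\ and equals the original sample on $\Omega$. Put $\Delta=\bh-\beta_0$, and let $\Delta^{(i)}$ and $\Delta^{(ij)}$ be its versions with the indicated observations replaced by zero.

Let $N^2=1+n^{-1}\sum_i\omega_iy_i^2$. Since $\E y^2\le C$ and $\E(\omega y^4)\le Cn$, we have $\E N^4\le C$. By \eqref{up}, the norms of $\Delta$, $\Delta^{(i)}$, and $\Delta^{(ij)}$ are $\lesssim N$. Trimming gives $K_{ii}\le C$, so \eqref{id}--\eqref{low} yield
\begin{equation}
\sum_i\|\Delta-\Delta^{(i)}\|^2\lesssim\av|r_i|^2\lesssim\frac1n\|GY\|^2\lesssim N^2.\label{stab}
\end{equation}
The same bound holds after the first observation is replaced by zero. By exchangeability,
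\begin{equation}
\E[N^2\|\Delta^{(1)}-\Delta^{(12)}\|^2]\lesssim1/n.\label{stab2}
\end{equation}

We next use a standard covariance identity for cross-validation; see \citet{klvv}. Let $\Phi_i(a)$ be a fixed function of the $i$th observation and of $a$, with mean zero for every fixed $a$. Then
\[
\E\big[\Phi_1(\Delta^{(1)})\overline{\Phi_2(\Delta^{(2)})}\big]
=\E\big[\{\Phi_1(\Delta^{(1)})-\Phi_1(\Delta^{(12)})\}\overline{\{\Phi_2(\Delta^{(2)})-\Phi_2(\Delta^{(12)})\}}\big],
\]
because each additional term vanishes on integrating over the first or the second observation. Consequently,
\begin{equation}
\E\Big|\av\Phi_i(\Delta^{(i)})\Big|^2\le\frac1n\E|\Phi_1(\Delta^{(1)})|^2+\E|\Phi_1(\Delta^{(1)})-\Phi_1(\Delta^{(12)})|^2.\label{var}
\end{equation}
We take $\Phi_i(a)$ to be each of
\[
(\omega_iu_ix_i-m)^Ta,\qquad a^T(\omega_ix_ix_i^T-\tilde\Sigma)a,\qquad \beta_0^T(\omega_ix_ix_i^T-\tilde\Sigma)a.
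\]
In all three cases, $\Phi_i(0)=0$, and \eqref{mom} gives
\[
\E|\Phi_1(a)-\Phi_1(a')|^2\le Ck_nn\rho^2(1+\|a+a'\|^2)\|a-a'\|^2.
\]
By \eqref{stab2}, the right side of \eqref{var} is $\lesssim k_n\rho^2$. We remove $m$ and replace $\tilde\Sigma$ by $\Sigma$ using \eqref{cen}. In the remaining centering terms, we replace $\Delta^{(i)}$ by $\Delta$, at an average cost $\lesssim N^2/\sqrt n$ by \eqref{stab}. This gives
\begin{equation}
\begin{gathered}
\av u_ix_i^T\Delta^{(i)}=\OG(k_n\rho),\qquad \av(x_i^T\Delta^{(i)})^2=\Delta^T\Sigma\Delta+\OG(k_n\rho),\\
\av(x_i^T\beta_0)(x_i^T\Delta^{(i)})=\beta_0^T\Sigma\Delta+\OG(k_n\rho),\qquad \av u_ix_i^T\beta_0=\OG(\rho).
\end{gathered}\label{avg}
\end{equation}
The last bound concerns an i.i.d.\ average and follows directly from \eqref{mom} and \eqref{cen}. Since $r_i=u_i-x_i^T\Delta^{(i)}$, the first line gives $\cv-R-D_n=\OG(k_n\rho)$.

\emph{Step 2: leverages.} We return to the original sample. Let
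\[
\nu_i=\frac1n\{x_i^TQ_ix_i-\tr(\Sigma Q_i)\},\qquad\bar\nu=\av|\nu_i|.
\]
The matrix $Q_i-Q_j$ has rank at most two, so $|\tr\{\Sigma(Q_i-Q_j)\}|\lesssim1$. We also have $w_i^{-1}-1=n^{-1}\sum_jG_{jj}(G_{ii}^{-1}-G_{jj}^{-1})$. Thus \eqref{id} gives
\begin{equation}
|w_i^{-1}-1-\lambda\bar G\nu_i|\lesssim\bar\nu+n^{-1}.\label{lev}
\end{equation}
On $\Omega$, \eqref{low} gives $|w_i|\lesssim1$, and hence $|w_i-1|\lesssim|\nu_i|+\bar\nu+n^{-1}$. We claim that
\begin{equation}
\E[\omega_i|\nu_i|^2\mid X_{(i)}]\lesssim\frac{k_n}n,\qquad \E[\omega_i\delta_i^2|\nu_i|\mid X_{(i)}]\lesssim\tau\Big(\sqrt{\frac\psi n}+\chi\Big).\label{nu}
\end{equation}
By taking real and imaginary parts of $\Sigma^{1/2}Q_i\Sigma^{1/2}$ and rescaling, it suffices to study $z^TAz-\tr(A)$ for a fixed real symmetric $A$ with $\|A\|\le1$. Let $A_0$ be its off-diagonal part, so that $\|A_0\|\le2$. When $\omega=1$, \eqref{chk} gives
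\[
z^TAz-\tr(A)=T_1+T_2+O(1),\quad T_1=z^TA_0z,\quad T_2=\sum_jA_{jj}(\check z_j^2-\E\check z_j^2).
\]
We have $\E T_1^2\le2p$ and $\E T_2^2\le Cnk_n$. This proves the first bound in \eqref{nu}.

For the second bound, \eqref{I} shows that it suffices to prove
\begin{equation}
\mathcal I(|T_1|)+\mathcal I(|T_2|)\le C(\sqrt{n\psi}+n^{4/q}).\label{IT}
\end{equation}
For a unit vector $a$ that depends only on $z'$,
\[
4|z^TA_0z'|\le8\|z'\||a^Tz|\le4\sqrt{n\psi}\,\{\|z'\|^2/n+(a^Tz)^2/\psi\}.
\]
Take $t=4(M_0+2)\sqrt{n\psi}$. By (K3), \eqref{W}, and \eqref{norm},
\[
n\E(|T_1|-t)_+\le4\sqrt{n\psi}\,\Big[n\E\Big(\frac{\|z'\|^2}n-M_0\Big)_++n\E\Big(\frac{(a^Tz)^2}\psi-2\Big)_+\Big]\le C\sqrt{n\psi}.
\]
Thus $\mathcal I(|T_1|)\le C\sqrt{n\psi}$. By (K4) and \eqref{chk}, for all $t>0$,
\[
n\pr(|T_2|>t)\le Cn^4t^{-q}+2n\exp\{-ct^2/(nk_n)\}.
\]
Hence $\mathcal I(|T_2|)\le C(n^{4/q}+\sqrt{nk_n\log n})$. The square root is at most $C\sqrt{n\psi}$ if $q>4$ and at most $n$ if $q=4$. This proves \eqref{IT} and \eqref{nu}.

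Since $n^{-1}\sum_i\delta_i^2\le M\tau$ on $\Omega$, $k_n\le C\psi$, and $\tau\le1$, we conclude that
\begin{equation}
\E[1_\Omega|w_i-1|^2]\lesssim\frac{k_n}n,\qquad\av|w_i-1|\delta_i^2=\OG(\rho+\tau\chi).\label{w1}
\end{equation}
On $\Omega$, $|w_i^2-1|\lesssim|w_i-1|$. Therefore $J=\OG(\rho+\tau\chi)$.

\emph{Step 3: the remainder.} Let $t_i=|\epsilon_i|+|x_i^T\beta_0|+|x_i^T\Delta^{(i)}|$. On $\Omega$, $\Delta^{(i)}$ equals its trimmed version, which is independent of observation $i$. Thus \eqref{mom} and $\E N^4\le C$ give $\E(1_\Omega t_i^4)\lesssim k_n$ and $\E(1_\Omega\delta_i^2t_i^2)\lesssim n\rho^2$. By \eqref{w1} and the Cauchy--Schwarz inequality,
\begin{equation}
\av|w_i-1|(t_i^2+|\delta_i|t_i)=\OG(k_n\rho).\label{w2}
\end{equation}
Because $|r_i^2-\delta_i^2|\le t_i^2+2|\delta_i|t_i$, we obtain
\[
\gcv-\cv-J=\av(w_i^2-1)(r_i^2-\delta_i^2)=\OG(k_n\rho).
\]
The three assertions now follow from \eqref{tra}.
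\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
By Lemma \ref{l1}, $k_n\rho\to0$. We have $(GY)_i=\bar Gw_ir_i$, and $|y_i|$, $|r_i|$, and $|x_i^T\beta_0|$ are at most $|\delta_i|+t_i$. By \eqref{w1}, \eqref{w2}, and $\tau\chi\to0$, we may replace $w_i$ by one in the following averages. Applying \eqref{avg}, we obtain
\begin{align*}
\beta_0^T\bh&=\bar G\,\av w_i(x_i^T\beta_0)r_i=-\bar G\beta_0^T\Delta+\oG(1),\\
\frac1nY^TGY&=\bar G\,\av w_iy_ir_i=\bar G(s-\beta_0^T\Delta)+\oG(1).
\end{align*}
By (K1) and boundedness, $\bar G\to g$ in mean square at each nonreal $\lambda$. Moreover, $\E[1_\Omega(s^2+\|\Delta\|^2)]\lesssim1$. We may therefore replace $\bar G$ by $g$. Solving the first equation with $\beta_0^T\Delta=\beta_0^T\bh-b$ gives
\[
\beta_0^T\bh=b\theta+\oG(1),\qquad\frac\lambda nY^TGY=(1-\gamma\theta)(s+b-b\theta)+\oG(1).
\]
By \eqref{tra}, both remainders are $o_P(1)$ in $\|\cdot\|_{(3)}$. Since
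\[
\bh^T\bh=\frac1nY^TGKGY=\frac d{d\lambda}\Big(\frac\lambda nY^TGY\Big),
\]
we have, with a remainder that is $o_P(1)$ in $\|\cdot\|_{(2)}$,
\[
R-\E(u^2)=b-2b\theta+\frac d{d\lambda}\{(1-\gamma\theta)(s+b-b\theta)\}+o_P(1)=L_{b,s}+o_P(1).
\]

It follows that $R'/\phi=b\lambda-\gamma s+o_P(1)$ in $\|\cdot\|_{(1)}$. Also, $s\ge\sigma^2-o_P(1)$. Let $b_0=\gamma\sigma^2/(2\lambda_+)$. The following statements hold with probability tending to one. If $b\le b_0$, then $R'\le-c$ on $\Lambda$, so $\lambda^*=\lambda_+$ and $\Reg(\lambda)\ge c|\lambda-\lambda^*|$. This suffices because $\Lambda$ is bounded. If $b>b_0$, then $(R'/\phi)'\ge b_0/2$. The first-order condition at $\lambda^*$ then gives $R'(\lambda)\,\sgn(\lambda-\lambda^*)\ge c|\lambda-\lambda^*|$, and integration proves the claim.
\end{proof}

The lower bounds on the regret use the following observation. By \eqref{up} and \eqref{cau}, $\|R\|_{(2)}\le C(1+\|Y\|^2/n)$ on $\mathcal S$, for every $f\in\mathcal F_n$. Suppose that $\|R\|_{(2)}\le C_R$ and that $\lambda$ is at distance at least $d\in(0,1]$ from both endpoints of $\Lambda$. Taylor's formula, applied with the step $-dR'(\lambda)/C_R$, gives
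\begin{equation}
\Reg(\lambda)\ge\frac{d}{2C_R}R'(\lambda)^2.\label{desc}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: two regression functions.} Choose a unit vector $a$ such that $V=(a^Tz)^2$ satisfies $\mathcal I(V)\ge\psi/2$. The atoms of the distribution of $z$ have exponentially small mass. Hence there are a number $t_0$ and an event $\mathcal A$, determined by $z$, such that
\[
\{V>t_0\}\subset\mathcal A\subset\{V\ge t_0\},\qquad\frac1{16n}\le\pr(\mathcal A)\le\frac1{8n}.
\]
For this event,
\[
\E(V1_{\mathcal A})=\int_0^\infty\min\{\pr(\mathcal A),\pr(V>t)\}\,dt\ge\pr(\mathcal A)\mathcal I(V)\ge\frac\psi{32n}.
\]
For a small constant $c_0\in(0,1)$, define
\[
h(x)=\sqrt{c_0\tau}\,\frac{(a^Tz)1_{\mathcal A}}{\{\E(V1_{\mathcal A})\}^{1/2}},\qquad z=\Sigma^{-1/2}x.
\]
Then $\E h^2=c_0\tau$. Write $\E(hx)=\alpha_0v$ with $\alpha_0\ge0$ and $\|v\|=1$. We have $\alpha_0\ge\sqrt{C_{\min}}\,\E(ha^Tz)\ge c\sqrt{\tau\psi/n}$.

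Fix $b=C_f/(2C_{\max})$ for parts (a) and (b), and $b\in(\gamma\sigma^2/\lambda_+,C_f)$ for part (c). Let $\beta=\sqrt b\,v$ and
\[
f_0(x)=x^T\beta,\qquad f_1(x)=f_0(x)+c_1n^{-1/2}x^T\Sigma^{-1}v+h(x).
\]
The specification error of $f_1$ is that of $h$, so its second moment is at most $c_0\tau$. Both functions belong to $\mathcal F_n$ if $c_0$ is small and $n$ is large. Furthermore,
\[
\E(f_1-f_0)^2\ge c_0\tau,\qquad\E[(f_1-f_0)x]=\alpha v,\qquad\alpha=\alpha_0+c_1n^{-1/2}\ge c\rho.
\]

Let $\pr_0$ and $\pr_1$ be the distributions of the sample under $f_0$ and $f_1$. Adding the linear term to $f_0$ gives Kullback--Leibler divergence at most $c_1^2/(2\sigma^2C_{\min})$. Adding $h$ alters the sample with probability at most $n\pr(\mathcal A)\le1/8$. By Pinsker's inequality, we can fix $c_1>0$ so that the total variation distance between $\pr_0$ and $\pr_1$ is at most $1/4$.

\emph{Step 2: separation of the risks.} For a given sample, let $R_0$ and $R_1$ be the risks of $\bh_\lambda$ under $f_0$ and $f_1$. Expanding the squares gives
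\[
H(\lambda):=R_1(\lambda)-R_0(\lambda)=\E(f_1-f_0)^2+2\alpha v^T(\beta-\bh_\lambda).
\]
Let $\Sh=X^TX/n$. Under $\pr_0$,
\[
v^T(\beta-\bh_\lambda)=\sqrt b\,U(\lambda)-\frac1nv^TX^TG(\epsilon_1,\dots,\epsilon_n)^T,\qquad U(\lambda)=\lambda v^T(\Sh+\lambda I_p)^{-1}v.
\]
By \eqref{up}, the term involving the errors has conditional second moment $\lesssim1/n$. By \eqref{tra}, it is $o_P(1)$ in $\|\cdot\|_{(1)}$. On $\mathcal S$, for all $\lambda\in\Lambda$,
\[
U(\lambda_+)\ge\frac{\lambda_+}{\|\Sh\|+\lambda_+},\qquad U'(\lambda)=v^T\Sh(\Sh+\lambda I_p)^{-2}v\ge\frac{v^T\Sh v}{(\|\Sh\|+\lambda_+)^2}.
\]
With probability tending to one, $\|\Sh\|\le C$ by (K2), and $v^T\Sh v\ge C_{\min}/2$ by Chebyshev's inequality. Hence there is a set of samples $\mathcal B\subset\mathcal S$ with $\pr_0(\mathcal B)\to1$ on which
\begin{equation}
H(\lambda_+)\ge c(n^{-1/2}+\tau),\qquad\inf_\Lambda H'\ge c\rho.\label{sep}
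\end{equation}

\emph{Step 3: testing.} If two events satisfy $\mathcal E_0\cup\mathcal E_1\supset\mathcal B$, then
\[
\pr_0(\mathcal E_0)+\pr_1(\mathcal E_1)\ge\pr_0(\mathcal B)-1/4\ge2/3.
\]
It therefore suffices to show that, on $\mathcal B$, every procedure incurs the stated loss against $R_0$ or against $R_1$. The two values of $\Err(\hat R)$ sum to at least $H(\lambda_+)$. The two values of $\Dif(\hat R)$ sum to at least $H(\lambda_+)-H(\lambda_-)$. Thus \eqref{sep} proves (a) and (b).

For (c), Lemma \ref{l3} shows that $R_0\to\sigma^2+L_{b,\sigma^2}$ uniformly in $\pr_0$-probability. The limit has the unique minimizer $\lambda^\circ=\gamma\sigma^2/b$, which is interior to $\Lambda$. Fix $d\in(0,1]$ such that $[\lambda^\circ-2d,\lambda^\circ+2d]\subset\Lambda$. Since $\rho\to0$, we can shrink $\mathcal B$, keeping $\pr_0(\mathcal B)\to1$, so that two further properties hold on it. First, $\|Y\|^2/n\le C$. Second, every $\lambda$ with $|\lambda-\lambda^\circ|>d$ has regret at least $\rho^2$ against $R_0$.

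If instead $|\lambda-\lambda^\circ|\le d$, then \eqref{sep} gives $\max\{|R_0'(\lambda)|,|R_1'(\lambda)|\}\ge c\rho/2$. By \eqref{desc}, one of the two regrets is at least a constant multiple of $\rho^2$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Part (b) follows from Lemma \ref{l2}, because $D_n$ is free of $\lambda$.

For (a), we apply Chebyshev's inequality to the averages of $\epsilon_i^2-\sigma^2$ and $\delta_i\epsilon_i$, and Markov's inequality to the average of $\delta_i^2$. This gives $D_n=O_P(n^{-1/2}+\tau)$. Also $\tau\chi\le\tau$ and $\rho\le n^{-1/2}+\tau+\psi/n\le C(n^{-1/2}+\tau)$. Lemma \ref{l2} now gives (a).

For (c), note that $q>4$ implies $\tau\chi\to0$. Let $\tilde\lambda$ minimize $\hat R\in\{\cv,\gcv\}$, and put $S=\sup_\Lambda|(\hat R-R)'|$. By \eqref{basic} and Lemma \ref{l3}, with probability tending to one,
\[
\Reg(\tilde\lambda)\le S|\tilde\lambda-\lambda^*|\le S\{\Reg(\tilde\lambda)/c\}^{1/2}.
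\]
Hence $\Reg(\tilde\lambda)\le S^2/c$, and Lemma \ref{l2} bounds $S$ as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Step 1: the regression function.} Because $\xi$ has tail index $q$, we can fix $C_1$ so that $\pr(\xi\in B)\asymp n^{-2}$. The nonlinear term in \eqref{ex} changes sign when coordinates 1 and 2 are exchanged. It also changes sign when coordinates 3 and 4 are exchanged. Every coordinate is left fixed by at least one of these exchanges, so the nonlinear term is uncorrelated with $x_i$. Therefore it equals $\delta_i$, and $\beta_0=\beta$.

We have $\pr(\delta_i\ne0)\asymp1/n$, with constants free of $c_0$. Thus $\E\delta_i^2\le Cc_0\tau$, and $f\in\mathcal F_n$ for small $c_0$. Let $\mathcal E$ be the event that exactly one $\delta_i$ is nonzero. Then $\liminf_n\pr(\mathcal E)>0$.

\emph{Step 2: the leverage of the affected observation.} Let $\ell_{ij}=z_{ij}^2/n$, which lies in $[\chi,C_1^2\chi]$ when $z_{ij}\in B$. Define
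\[
F_{ij}=1(z_{ij}\in B)\{1-w_i(1+\ell_{ij}\theta)\}.
\]
We claim that
\begin{equation}
\sum_{i,j}\|F_{ij}\|_{(1)}=o_P(\chi).\label{F}
\end{equation}
By applying \eqref{cau} to each term, it suffices to show that $\sum_{i,j}|F_{ij}|=\oG(\chi)$. Since $np\,\pr(\xi\in B)\le C$, it suffices in turn to show that $F_{ij}=\oG(\chi)$ conditionally on $z_{ij}\in B$, uniformly in $(i,j)$. Under this conditioning, all other entries remain independent copies of $\xi$. The bounds below do not depend on $(i,j)$.

The first bound in \eqref{nu} still applies to every row other than $i$, and $|\nu_i|\lesssim1$ on $\Omega$. Thus $\bar\nu=\OG(\sqrt{k_n/n})$. Next,
\[
n\nu_i=(z_{ij}^2-1)(Q_i)_{jj}+2z_{ij}\sum_{l\ne j}(Q_i)_{jl}z_{il}+T,
\]
where $T$ is a centered quadratic form in the other entries of $z_i$. The middle term has second moment $\lesssim n^{4/q}\le n$. The proof of \eqref{nu} gives $\E(\omega_i|T|^2)\lesssim nk_n$. Substitution into \eqref{lev} yields
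\begin{equation}
w_i^{-1}-1=\ell_{ij}\lambda\bar G(Q_i)_{jj}+\OG(\sqrt{k_n/n}).\label{wi}
\end{equation}

Let $\tilde X$ be $X$ without row $i$ and column $j$, and let $\tilde G=(\tilde X\tilde X^T/n+\lambda I_{n-1})^{-1}$. Let $\tilde z$ be column $j$ of $X_{(i)}$. The last identity in \eqref{id}, applied to $X_{(i)}^T$, reads
\[
1/(Q_i)_{jj}=\lambda(1+\tilde z^T\tilde G\tilde z/n).
\]
The vector $\tilde z$ is independent of $\tilde G$, and all its squared entries are at most $Mn^{4/q}$ with probability tending to one. The second moment calculation used for \eqref{nu} shows that $\{\tilde z^T\tilde G\tilde z-\tr(\tilde G)\}/n\to0$ in probability. By (K1), $\tr(\tilde G)/n\to g$. Deleting one row and one column is a perturbation of bounded rank, so $\bar G\to g$ under the conditioning as well. Therefore
\[
\lambda\bar G(Q_i)_{jj}\to g/(1+g)=\theta
\]
in probability, and the left side has modulus $\lesssim1$. Since $q<6$, we have $\sqrt{k_n/n}=o(\chi)$. Thus \eqref{wi} gives $w_i^{-1}-1-\ell_{ij}\theta=\oG(\chi)$. Multiplication by $w_i$ proves \eqref{F}.

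\emph{Step 3: the slope of the error.} On $\mathcal E$, let $i$ be the index with $\delta_i\neq0$, and choose $j$ with $z_{ij}\in B$. Then
\[
J=c_0\tau(w_i^2-1),\qquad w_i=\frac{1-F_{ij}}{1+\ell_{ij}\theta}.
\]
By \eqref{F} and $\chi\le1$, uniformly on $\Lambda$,
\[
J'=c_0\tau\Big\{\frac{-2\ell_{ij}\theta'}{(1+\ell_{ij}\theta)^3}+o_P(\chi)\Big\}.
\]
The fraction is at least $c\chi$, because $\theta'$ is continuous and negative on $\Lambda$.

The condition on $\tau$ implies $\tau n^{2/q}\ge1$ for large $n$. Hence $\rho^2\le C\tau n^{2/q-1}$ and
\[
\frac{\tau^2\chi^2}{k_n^2\rho^2}\ge c\,\frac{\tau n^{6/q-1}}{k_n^2}\to\infty.
\]
By Lemma \ref{l2}, on $\mathcal E$ and outside an event of vanishing probability,
\begin{equation}
\inf_\Lambda(\gcv-R)'\ge c\tau\chi.\label{slope}
\end{equation}
Integration over $\Lambda$ proves the assertion about $\Dif(\gcv)$.

\emph{Step 4: the regret.} Let $\gcv^0$ be the criterion computed from the responses $y_i-\delta_i$. Lemmas \ref{l2} and \ref{l3} with $\tau=0$ show that $\gcv^0\to\sigma^2+L_{b,\sigma^2}$ uniformly in probability. Define $\lambda^\circ$ and $d$ as in the proof of Theorem \ref{t1}.

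The event $\mathcal S\cap\{\tr(K)/n\le2\gamma\}$ has probability tending to one. On it, \eqref{up}--\eqref{cau} give $\sup_\Lambda\gcv\le C\|Y\|^2/n$ for every response vector $Y$, with $C$ free of $c_0$. For each $\lambda\in\Lambda$, $\gcv(\lambda)^{1/2}$ is a seminorm in $Y$. If $\mathcal E$ also occurs, we obtain
\[
\sup_\Lambda\big|\gcv^{1/2}-(\gcv^0)^{1/2}\big|\le C\Big(\av\delta_i^2\Big)^{1/2}\le C\sqrt{c_0}.
\]
The limit of $\gcv^0$ is continuous and has the unique minimizer $\lambda^\circ$. We can therefore fix $c_0$ so small that $|\hat\lambda_{\gcv}-\lambda^\circ|\le d$ on $\mathcal E$, outside an event of vanishing probability. With the same qualification, $\|Y\|^2/n\le C$.

It follows that $\gcv'(\hat\lambda_{\gcv})=0$, and \eqref{slope} gives $R'(\hat\lambda_{\gcv})\le-c\tau\chi$. Inequality \eqref{desc} now yields $\Reg(\hat\lambda_{\gcv})\ge c\tau^2\chi^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
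For (a), Lemma \ref{l1} gives $\rho^2\asymp n^{-1}+\tau n^{2/q-1}$. Theorems \ref{t1}(c) and \ref{t2}(c) give the minimax order and both upper bounds.

For the lower bound for GCV, note that every subsequence has a further subsequence on which $\tau n^{6/q-1}$ is bounded or tends to infinity. In the first case, $\tau^2\chi^2=O(\rho^2)$, and Theorem \ref{t1}(c) applies. In the second case, $q<6$ and $\rho^2=o(\tau^2\chi^2)$, and Theorem \ref{t3} applies after setting $\tau_n=1$ off the subsequence. This proves the stated order and the condition for optimality.

For (b), Theorem \ref{t2}(b) and \eqref{basic} give
\[
\Reg(\hat\lambda_{\cv})=O_P(n^{-1/4}\log n),\qquad\Reg(\hat\lambda_{\gcv})=O_P(n^{-1/4}\log n+\tau).
\]
If $\tau$ is bounded away from zero along a subsequence, Theorem \ref{t3} with $\chi=1$ shows that the regret of GCV does not vanish along it.
\end{proof}

\end{document}
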